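# Preference Based Objective Adaptation with a Nearly Linear Number of Trainings

Claude

*Autonomous unpublished manuscript*

## Abstract

In objective adaptation, a learner trains hypotheses on weighted sums of $K$ element objectives, and observes the true performance measure only through noisy preferences. We ask how many trainings this requires. We assume that the measure is an unknown bounded, Lipschitz, convex function of the element losses, and that preferences follow the logit model. Training is exact and accepts weights of either sign, and trained hypotheses may be randomly mixed. We give an algorithm with regret $\tilde O(K^2\sqrt T)$ over $T$ comparisons that uses only $\tilde O(K)$ trainings in total. This number is optimal up to logarithmic factors, and no smoothness, strong convexity or geometric condition is needed. We also show that saving trainings has a statistical price. For large $K$ and $T\ge K^6/N$, every learner limited to $N$ trainings has worst-case regret $\Omega(K^2\sqrt{T/N})$. At a nearly linear budget our regret is thus within a factor $\tilde O(\sqrt K)$ of optimal.

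## 1 Introduction

Ding and Zhou [2018] proposed to learn a training objective from preferences. Their objective is a weighted sum $\sum_{i=1}^K w^il^i$, and an oracle compares the hypotheses trained under different weights. They identified two costs, regret and training. Their algorithm DL$^2$M has a stated regret bound of $\tilde O(K^{3/2}\sqrt T)$ when the oracle's value is linear in $w$, and it needs one new hypothesis per round. To reduce the second cost they combine previously learned hypotheses. They leave open both a guarantee for this step and pure exploration.

The underlying question is whether a small collection of trained hypotheses can support the whole learning process. It is hardest when the measure is nonlinear, such as the loss of the worst-off group. The learner must then decide what to train next while it can evaluate only combinations of what it has already trained. Expressing one point of a $K$-dimensional loss set can take $K+1$ hypotheses, and a convex optimization method visits many points. Even with exact subgradients at feasible points, the best bound we know of in the literature is $\tilde O(K^2)$ trainings [Halbey *et al.*, 2026].

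We show that $\tilde O(K)$ trainings suffice, from noisy comparisons alone and with regret $\tilde O(K^2\sqrt T)$. The result covers every bounded Lipschitz convex measure of the element losses. It assumes logit preferences, exact training with signed weights, and randomized mixtures.

The algorithm explores by perturbing the mixing weights of stored hypotheses, which needs no training. A single potential controls the quality of the mixture, the shape of the perturbation and the room available for it. Thompson sampling is used only to choose the next training objective. Each group of trainings either lowers the potential by a constant or certifies the current accuracy level.

We also prove that, for $\varepsilon\le1/(2K)$, finding an $\varepsilon$-optimal mixture with $N$ trainings and $T$ comparisons requires $NT=\Omega(K^4/\varepsilon^2)$.

## 2 Related Work

Continuous dueling bandits were introduced in [Yue and Joachims, 2009], and $\sqrt T$ regret for smooth, strongly convex costs was obtained in [Kumagai, 2017]. With numerical feedback and full access to the domain, convex bandits admit regret $\tilde O(K^{3/2}\sqrt T)$ [Fokkema *et al.*, 2024; Bakhtiari *et al.*, 2026]. A lower bound of $\Omega(K^{4/3}\sqrt T)$ is proved in [Rajaraman and Han, 2026]. These works do not restrict the learner to mixtures of a few trained points. Our lower bound shares with the last one the device of masking an informative function by a maximum.

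A training is a call to a linear optimization oracle. Stochastic linear bandits need only $\mathrm{poly}(K,\log T)$ calls [Ito *et al.*, 2019]. For adversarial convex losses, Garber and Kretzu [2020] obtain regret of order $T^{3/4}$ with $O(T)$ calls. Weighted training is used to optimize known metrics in [Narasimhan *et al.*, 2024], and black-box metrics with value queries in [Hiranandani *et al.*, 2021]. Closest to our access model is [Halbey *et al.*, 2026], which uses $\tilde O(K^2)$ calls and exact feasible subgradients. We save a factor of $K$ with much weaker feedback, although our number of calls has one more logarithm of the accuracy.

Several of our tools are known.

- Gaussian gradient and Hessian estimates, and averaged tangent planes, are used in [Lattimore and György, 2023].
- We normalize mixtures by $\ell_1$ Lewis weights [Lewis, 1978; Cohen and Peng, 2015]. Related determinant potentials appear in [Vaidya, 1996; Lee and Sidford, 2019].
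- Optimism by random perturbation follows [Abeille and Lazaric, 2017], as does DL$^2$M.
- The initialization follows [Betke and Henk, 1993], and the logit estimator is a truncated form of inverse binomial sampling [DeGroot, 1959].

## 3 Dueling Bandit Learning under a Training Budget

Let $l=(l^1,\dots,l^K)$ map hypotheses to $[0,1]^K$. Assume its range is closed, and let $X$ be the convex hull of the range. The set $X$ is unknown. A *training* takes any $w\in\mathbb R^K$ and returns a minimizer $h$ of $w^\top l(h)$, together with $l(h)$. A *mixture* runs the trained hypothesis $h_i$ with probability $\lambda_i$. We identify it with its loss vector $\sum_i\lambda_il(h_i)$.

The true measure is an unknown convex function $F:X\to[0,1]$, which is $G$-Lipschitz in the Euclidean norm for a known $G\ge1$. Fix a minimizer $x_*$ and write $F_*=F(x_*)$. In round $t$ the learner submits mixtures $y_t,y_t'$. Independently of the past, the oracle prefers $y_t$ with probability $\mu(F(y_t')-F(y_t))$, where $\mu(s)=1/(1+e^{-s})$. The regret is

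$$\Delta_T=\sum_{t=1}^T\big(F(y_t)+F(y_t')-2F_*\big).$$

For $\delta\in(0,1)$, set

$$Q=2KGT/\delta,\qquad L=\lceil C_0\log Q\rceil,\qquad \tau=c/L .$$

Here $c$ is a sufficiently small absolute constant, and $C_0$ is a sufficiently large one chosen after $c$. The letter $C$ denotes absolute constants independent of both. We write $|\cdot|$ for the Euclidean norm, and $\|\cdot\|$, $\|\cdot\|_F$, $\|\cdot\|_1$ for the operator, Frobenius and nuclear norms. Arithmetic is exact.

**Initialization.** Train once to obtain a point $x_0$. Then repeat the following $K$ times. Choose a unit vector $w$ orthogonal to all vectors recorded so far, and train with $w$ and $-w$. This finds an $x\in X$ maximizing $|w^\top(x-x_0)|$. If the maximum is zero, record $w$. Otherwise keep $x$ and record $x-x_0$.

The recorded vectors are linearly independent, and those of the first kind are normal to $X$. Hence $x_0$ and the $d$ kept points form a simplex $S_0$ with the same affine hull as $X$. We identify this hull isometrically with $\mathbb R^d$, assume $d\ge1$, and put $n=d+1$.

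Use the $d$ functionals $w$ that produced kept points as coordinates. The edges of $S_0$ at $x_0$ then form a triangular matrix, and $X$ lies in the box whose half-widths are the absolute diagonal entries. Therefore

$$\operatorname{vol}(X)\le 2^dd!\operatorname{vol}(S_0).\tag{1}$$

**Geometry of a mixture.** The learner maintains trained points $x_i$ with positive probabilities $\lambda_i$ and mean $y$. Write $\bar x=(1,x)\in\mathbb R^n$. Let $M$ be the positive definite solution of

$$M=\sum_i\lambda_i\frac{\bar x_i\bar x_i^\top}{(\bar x_i^\top M^{-1}\bar x_i)^{1/2}} .\tag{2}$$

The right side is monotone and homogeneous of degree $1/2$ in $M$. It is therefore a $1/2$-contraction in the complete metric $\min\{s:e^{-s}M\preceq M'\preceq e^sM\}$, so the solution exists and is unique. Define

$$a(x)=M^{-1/2}\bar x,\qquad b_i=\frac{a(x_i)}{|a(x_i)|},\qquad \omega_i=\lambda_i|a(x_i)|.$$

Let $P$ be the linear part of the affine map $a$, and let $B=LP^\top P$. Equation 2 gives, for every $v\in\mathbb R^n$,

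$$\sum_i\omega_ib_ib_i^\top=I,\qquad \sum_i\omega_i=n,\qquad \sum_i\lambda_i(b_i^\top v)\bar x_i=M^{1/2}v.\tag{3}$$

We use two operations. By Equation 3, both preserve total probability.

- **Shift**$(u)$ multiplies each $\lambda_i$ by $1+b_i^\top Pu$. It moves the mean to $y+u$, and gives a valid mixture whenever $\max_i|b_i^\top Pu|\le1$.
- **Insert**$(x)$ multiplies each $\lambda_i$ by $1-c\,b_i^\top a(x)/|a(x)|$ and adds $x$ with probability $c/|a(x)|$. It leaves the mean unchanged.

The learner also maintains a covariance $\Gamma\succ0$ and an accuracy parameter $\beta$. *Clipping* replaces the eigenvalues of $B^{1/2}\Gamma B^{1/2}$ that exceed one by one, which enforces $\Gamma\preceq B^{-1}$. For a clipped state, define

$$A=LP\Gamma P^\top\preceq I,\qquad \mathcal T(E)=\sum_i\omega_i(b_i^\top Eb_i)b_ib_i^\top,$$

$$W=\sum_{j\ge0}2^{-j-1}\mathcal T^j(I+A),\qquad f=\sum_i\omega_i(b_i^\top Wb_i)b_i,\qquad q=P^\top f .$$

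A point $x$ is *useful* if $f^\top a(x)\le|a(x)|/2$.

**A batch of comparisons.** Use coordinates in which $y=0$ and $\Gamma=I$. Draw $m=n\beta^2L^5$ independent vectors $Z_k\sim\mathcal N(0,I)$. If $\max_i|b_i^\top PZ_k|\le1$, compare the current mixture $L$ times with its shift by $Z_k$, and set

$$Y_k=\sum_{j=1}^L\frac1j\Big(\mathbf 1\{\text{the first $j$ answers prefer $y$}\}-\mathbf 1\{\text{the first $j$ answers prefer the shift}\}\Big).$$

Otherwise submit $(y,y)$ for $L$ rounds and set $Y_k=0$. The batch returns

$$\hat g=\frac\beta m\sum_kY_kZ_k,\qquad \hat H=\frac\beta m\sum_kY_k(Z_kZ_k^\top-I).$$

---

**Algorithm 1** Dueling with Mixtures (MixDuel)

1. Start with the uniform mixture on the vertices of $S_0$, $\Gamma=B^{-1}$ and $\beta=n$.
2. Repeat until $T$ rounds have been played:
   - Clip $\Gamma$. Pass to coordinates with $y=0$ and $\Gamma=I$. Run a batch to obtain $(\hat g,\hat H)$.
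   - **Shape step.** If $\hat H+B$ has a unit eigenvector $u$ with eigenvalue outside $[3/4,5/4]$, set $\Gamma\leftarrow I+\gamma uu^\top$. Take $\gamma=-\tau$ if the eigenvalue is too large and $\gamma=\tau$ if it is too small.
   - **Mean step.** Otherwise, if $|\hat g-q|>3\tau$, apply Shift$\big(-\frac\tau2\frac{\hat g-q}{|\hat g-q|}\big)$.
   - **Training step.** Otherwise:
     - Set $u_0=0$. For $j=1,\dots,L$, run a fresh batch and set $u_j=u_{j-1}+\hat g_j-q-(\hat H_j+B)u_{j-1}$.
     - Draw independent $\eta_1,\dots,\eta_L\sim\mathcal N(0,I)$. Train with each $w_j=q+Bu_L+\frac{4\tau}{\sqrt n}B^{1/2}\eta_j$.
     - If some returned point is useful, Insert one such point. If none is, double $\beta$.

---

Each $w_j$ defines a linear function on the affine hull of $X$ up to a constant. Any linear extension to $\mathbb R^K$ serves as the training weight.

**Theorem 1.** *In the model above, with probability at least $1-\delta$, Algorithm 1 uses $O(KL^2)$ trainings and has regret*

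$$\Delta_T=O\big(K^2L^6\sqrt T\big).$$

*Moreover, for $\varepsilon\in(0,1)$, a stopped version returns a mixture with $F(y)\le F_*+\varepsilon$, with probability at least $1-\delta$, after*

$$O\Big(K\log^2\frac{2KG}{\varepsilon\delta}\Big)\text{ trainings and }O\Big(\frac{K^4}{\varepsilon^2}\log^{10}\frac{2KG}{\varepsilon\delta}\Big)\text{ comparisons.}$$

**Theorem 2.** *There are absolute constants $c_1,K_0>0$ such that, for every $K\ge K_0$, some hypothesis class has the following properties, even if the learner knows the class. Consider any randomized learner using at most $N$ trainings and $T$ comparisons, and convex $1$-Lipschitz measures $F:X\to[0,1]$.*

1. *If $0<\varepsilon\le1/(2K)$ and the learner returns an $\varepsilon$-optimal mixture with probability at least $1/2$ for every such $F$, then $N>K/13$ and $NT\ge c_1K^4/\varepsilon^2$.*
2. *For some such $F$, $\ \mathbb E\Delta_T\ge c_1\min\{T/K,\ K^2\sqrt{T/N}\}$. If $N\le K/13$, then $\mathbb E\Delta_T\ge c_1T/K$ for some such $F$.*

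**Remark 1** Sublinear regret requires $\Omega(K)$ trainings, so the training bound in Theorem 1 is optimal up to logarithms. With $\tilde O(K)$ trainings and $T\ge K^5$, the optimal regret lies between $\tilde\Omega(K^{3/2}\sqrt T)$ and $\tilde O(K^2\sqrt T)$. We do not close this gap.

**Remark 2** A negative weight on $l^i$ is equivalent to a positive weight on $1-l^i$. This is natural for cost-sensitive classification and for planning. It is a real restriction for convex surrogates, whose convexity may be lost.

**Remark 3** The linear value model of [Ding and Zhou, 2018], with weights on the full sphere, corresponds up to scaling to a ball $X$ and a linear $F$.

## 4 Mixture Based Hypothesis Adaptation

We measure the room for exploration by

$$U=\frac12\operatorname{tr}(\Gamma B)+\frac12\log\frac{\operatorname{vol}(X)^2}{\det M}+\frac12\log\frac{n\operatorname{vol}(X)^2}{L^d\det\Gamma},$$

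computed in the original coordinates of $\mathbb R^d$. Smaller values mean more room.

**Lemma 1.** *Every clipped state has $U\ge0$. Initially $U\le d/2+2n\log(2n)$.*

*Proof.* Let $\mathcal I$ range over sets of $n$ indices. Let $b_{\mathcal I}$ and $\bar x_{\mathcal I}$ be the matrices with the corresponding columns. By Equation 3, the Cauchy–Binet formula and Hadamard's inequality,

$$1=\sum_{\mathcal I}\Big(\prod_{i\in \mathcal I}\omega_i\Big)(\det b_{\mathcal I})^2\le\sum_{\mathcal I}\Big(\prod_{i\in \mathcal I}\omega_i\Big)|\det b_{\mathcal I}|=(\det M)^{-1/2}\sum_{\mathcal I}\Big(\prod_{i\in \mathcal I}\lambda_i\Big)|\det\bar x_{\mathcal I}|.$$

We have $|\det\bar x_{\mathcal I}|\le d!\operatorname{vol}(X)$ and $\sum_{\mathcal I}\prod_{i\in\mathcal I}\lambda_i\le1/n!$. Thus $\det M\le\operatorname{vol}(X)^2$.

The complementary minor identity gives $\det B=L^dM_{00}/\det M$, where $M_{00}$ is the top left entry. By Cauchy–Schwarz, $M_{00}=\sum_i\lambda_i^2/\omega_i\ge1/n$. Hence $L^d\det\Gamma\le n\det M$, and every term of $U$ is nonnegative.

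Initially $M=n^{-2}\sum_i\bar x_i\bar x_i^\top$, so $M_{00}=1/n$ and $L^d\det\Gamma=n\det M$. By Equation 1, $(\det M)^{1/2}=n^{-n}d!\operatorname{vol}(S_0)\ge(2n)^{-n}\operatorname{vol}(X)$. ∎

For any real numbers $z_i$, Equation 3 implies

$$\Big|\sum_i\omega_iz_ib_i\Big|^2\le\sum_i\omega_iz_i^2,\qquad \Big\|\sum_i\omega_iz_ib_ib_i^\top\Big\|_F^2\le\sum_i\omega_iz_i^2.\tag{4}$$

The first inequality is Cauchy–Schwarz against a unit vector. For the second, expand the square and use $z_iz_j\le(z_i^2+z_j^2)/2$ and $\sum_j\omega_j(b_i^\top b_j)^2=1$.

The map $\mathcal T$ is self-adjoint, preserves the semidefinite order and fixes $I$. Consequently $I\preceq W\preceq2I$. Since $a(y)=\sum_i\omega_ib_i$, Equation 4 gives

$$|f|\le2\sqrt n,\qquad |a(y)|\le\sqrt n.\tag{5}$$

The next lemma is the reason that few trainings suffice. Its remainder does not depend on the dimension.

**Lemma 2.** *Start from a clipped state. Let $v\in\mathbb R^n$, $s\ge0$ and $x\in X$, where $\rho=|v|+s$ is at most a sufficiently small absolute constant. Multiply each $\lambda_i$ by $1+b_i^\top v$, add $x$ with weight $s/|a(x)|$, and keep $\Gamma$ fixed. Then*

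$$U'-U\le-f^\top v-s+C\rho^2 .$$

*Proof.* Put $b=a(x)/|a(x)|$ and $z_i=b_i^\top v$, and write $M'=M^{1/2}(I+E)M^{1/2}$. Then $I+E$ is the fixed point of

$$\Phi(V)=\sum_i\frac{\omega_i(1+z_i)b_ib_i^\top}{(b_i^\top V^{-1}b_i)^{1/2}}+\frac{s\,bb^\top}{(b^\top V^{-1}b)^{1/2}} .$$

We have $\Phi(I)=I+S$, where $S=\sum_i\omega_iz_ib_ib_i^\top+sbb^\top$. Since $\sum_i\omega_iz_i^2=|v|^2$, Equation 4 gives $\|S\|_F\le\rho$. By contraction, $I+E$ is within distance $-2\log(1-\rho)$ of $I$. Hence $\|E\|\le3\rho$.

For a unit vector $e$, the identity $(I+E)^{-1}=I-E+E(I+E)^{-1}E$ yields

$$(e^\top(I+E)^{-1}e)^{-1/2}=1+\tfrac12e^\top Ee+O(|Ee|^2).$$

Substituting in the fixed point equation gives

$$E=S+\tfrac12\mathcal T(E)+R,\qquad R=\sum_i\omega_ir_ib_ib_i^\top+r\,bb^\top,$$

where $|r_i|\le C(|Eb_i|^2+|z_i||Eb_i|)$ and $|r|\le Cs\|E\|$.

Note that $\sum_i\omega_i|Eb_i|^2=\|E\|_F^2$. Equation 4 therefore gives $\|\mathcal T(E)\|_F\le\|E\|_F$ and $\|R\|_F\le C\rho\|E\|_F$. It follows that $\|E\|_F\le3\rho$. By Cauchy–Schwarz,

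$$\|R\|_1\le C\big(\|E\|_F^2+|v|\|E\|_F+s\|E\|\big)\le C\rho^2 .$$

Since $B'=LP^\top(I+E)^{-1}P$ and $\|A\|\le1$,

$$U'-U=\tfrac12\operatorname{tr}\big(A((I+E)^{-1}-I)\big)-\tfrac12\log\det(I+E)\le-\tfrac12\operatorname{tr}((I+A)E)+C\rho^2 .$$

Finally, $\frac12(I+A)=W-\frac12\mathcal T(W)$ and $\mathcal T$ is self-adjoint. Thus

$$\tfrac12\operatorname{tr}((I+A)E)=\operatorname{tr}(W(S+R))\ge f^\top v+s-2\|R\|_1 .\qquad∎$$

**Lemma 3.** *In a clipped state, suppose that $|B^{-1/2}(w-q)|\le1/(2\sqrt L)$, and let training with $w$ return $x$. If $x$ is useful, Insert$(x)$ lowers $U$ by at least $c/4$. Otherwise $w^\top(x_*-y)\ge-3n$.*

*Proof.* In the first case, apply Lemma 2 with $s=c$ and $v=-c\,a(x)/|a(x)|$. The change is at most $c/2-c+4Cc^2\le-c/4$.

In the second case, use $P(x-y)=a(x)-a(y)$ and Equation 5:

$$w^\top(x-y)\ge f^\top(a(x)-a(y))-\tfrac12|a(x)-a(y)|\ge-2n-\tfrac12\sqrt n .$$

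Since $x$ minimizes $w^\top x$ over $X$, the same bound holds for $x_*$. ∎

## 5 Theoretical Analysis

### 5.1 Estimation and Smoothing

For the analysis only, extend $F$ to a convex $G$-Lipschitz function on $\mathbb R^d$ by $z\mapsto\min_{x\in X}(F(x)+G|z-x|)$. In an iteration, define

$$\phi(z)=\beta\big(F(y+\Gamma^{1/2}z)-F(y)\big).$$

For $Z\sim\mathcal N(0,I)$, Gaussian integration by parts gives

$$g:=\mathbb E\nabla\phi(Z)=\mathbb E[\phi(Z)Z],\qquad H:=\mathbb E[\nabla\phi(Z)Z^\top]=\mathbb E[\phi(Z)(ZZ^\top-I)]\succeq0 .$$

We record some crude bounds. A completed iteration takes at least $\beta^2$ rounds, so $\beta\le Q$ and the mixture has at most $2Q$ points. In the original coordinates, $|Pu|\le1$ implies $y+u\in X$. Since $X$ has diameter at most $\sqrt K$, a clipped state has $\|\Gamma\|\le K$. Thus $\phi$ is $Q^2$-Lipschitz.

From now on we use the coordinates of the iteration, in which $y=0$, $\Gamma=I$ and $B\preceq I$. For $x\in X$, both $|\phi(x)|$ and $|\nabla\phi(Z)^\top x|$ are at most $\beta G\sqrt K\le Q^2$.

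We write $\nu$ for any quantity bounded in absolute value by $CQ^Ce^{-L/C}$. For large $C_0$, these quantities are smaller than $\tau^2/(100Q)$.

**Lemma 4.** *Let $e,e'$ be vectors determined before a batch. With conditional probability at least $1-\nu$,*

$$|\hat g-g|\le\tau,\quad\|\hat H-H\|\le\tau,\quad|e^\top(\hat g-g)|\le\frac{\tau|e|}{\sqrt n},\quad|e^\top(\hat H-H)e'|\le\frac{\tau|e||e'|}{\sqrt n}.$$

*Proof.* Each $b_i^\top PZ_k$ has variance at most $1/L$, so a sample is rejected with probability $\nu$. For an accepted sample, $y$ is preferred with probability $p=\mu(\phi(Z_k)/\beta)\in[1/4,3/4]$. Hence

$$\mathbb E[Y_k\mid Z_k]=\sum_{j=1}^L\frac{p^j-(1-p)^j}{j}=\log\frac p{1-p}+\nu=\frac{\phi(Z_k)}\beta+\nu .$$

By the Lipschitz bound and Cauchy–Schwarz on the rejection event, both estimates have bias $\nu$ in norm.

Also $|Y_k|\le1+\log L\le\sqrt L$. For unit $e,e'$, the summands of $e^\top\hat g$ and $e^\top\hat He'$ therefore have subexponential norm at most $C\beta\sqrt L$ before averaging. Bernstein's inequality bounds the probability of a deviation $s\le1$ by

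$$2\exp\big(-ms^2/(C\beta^2L)\big)=2\exp(-nL^4s^2/C).$$

Taking $s=\tau/(2\sqrt n)$ proves the last two claims. For the first two, take $s=\tau/4$ and a union bound over a $1/4$-net of the sphere of size at most $9^d$. ∎

**Lemma 5.** *Let $u$ be a unit vector, $h=u^\top Hu$, and $V(\alpha,\gamma)=\mathbb E\phi(\alpha u+(I+\gamma uu^\top)^{1/2}Z)$. For $|\alpha|,|\gamma|\le\tau$,*

$$V(\alpha,0)-V(0,0)\le\alpha g^\top u+\alpha^2h+\nu,\qquad V(0,\gamma)-V(0,0)\le\tfrac12\gamma h+Cc\tau h+\nu .$$

*Proof.* The function $\psi(s)=\mathbb E\phi(su+(I-uu^\top)Z)$ is convex and $Q^2$-Lipschitz. Its second derivative is a nonnegative measure of mass at most $2Q^2$. If $p_{\alpha,\gamma}$ is the density of $\mathcal N(\alpha,1+\gamma)$, then

$$\partial_\alpha^2V=2\partial_\gamma V=\int p_{\alpha,\gamma}\,d\psi'' .$$

On $|s|\le\sqrt L$ we have $|\log(p_{\alpha,\gamma}/p_{0,0})|\le C\tau L=Cc$. Outside this interval both densities are at most $e^{-L/4}$. The integral thus differs from $h$ by at most $Cch+\nu$. Integrating in $\alpha$ or in $\gamma$ proves the claims. ∎

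**Lemma 6.** *If $|u|\le1/\sqrt L$ and $x\in X$, then*

$$\mathbb E\phi(Z)-\phi(x)\le-(g-Hu)^\top x+2\operatorname{tr}H+\nu .$$

*Proof.* Put $\chi=\nabla\phi(Z)^\top Z-\phi(Z)$. Convexity and $\phi(0)=0$ give $\chi\ge0$ and

$$\phi(x)-\nabla\phi(Z)^\top x\ge-\chi .$$

The left side is at most $2Q^2$ in absolute value. Multiply it by $1-u^\top Z$, which lies in $[0,2]$ except with probability at most $2e^{-L/2}$, and take expectations:

$$\phi(x)-(g-Hu)^\top x\ge-2\mathbb E\chi-\nu=-2\operatorname{tr}H+2\mathbb E\phi(Z)-\nu .$$

The claim follows because $\mathbb E\phi(Z)\ge0$ by Jensen's inequality. ∎

### 5.2 Proof of Theorem 1

Let $F_\Gamma(y)=\mathbb EF(y+\Gamma^{1/2}Z)$. Then $F_\Gamma(y)\ge F(y)\ge F_*$. We use the potential

$$J=\beta\big(F_\Gamma(y)-F_*\big)+U .$$

Both terms are nonnegative in a clipped state, and initially $J=O(nL)$ by Lemma 1. Clipping cannot increase $J$, because $F_\Gamma(y)$ is monotone in $\Gamma$ and $s-\log s$ increases on $[1,\infty)$.

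**The good event.** We require Lemma 4 to hold in every batch, with the directions specified below. In every training step we also require $|\eta_j|\le\sqrt{nL}$ for all $j$, and

$$\eta_j^\top B^{1/2}x_*\le-|B^{1/2}x_*|\quad\text{for some }j.\tag{6}$$

Each $j$ satisfies Equation 6 independently with probability at least $0.15$. At most $T$ batches are started, so all the requirements hold with probability at least $1-\delta/2$. We work on this event.

**Shape steps.** Let $\sigma=u^\top(H+B)u$. Then $\sigma\notin[0.8,1.2]$, so $|\sigma-1|\ge(\sigma+1)/11$. Also $\gamma$ and $\sigma-1$ have opposite signs. By Lemma 5 and the definition of $U$, the change in $J$ is at most

$$\tfrac\gamma2(\sigma-1)+Cc\tau\sigma+\tau^2+\nu\le-\tau/50\le-\tau^2/2 .$$

In every other iteration,

$$\|I-H-B\|\le1/3,\qquad\text{and hence}\qquad H\preceq\tfrac43I.\tag{7}$$

**Mean steps.** Write the shift as $\alpha u$, with $\alpha=\tau/2$ and $|u|=1$. Then $(g-q)^\top u\le-2\tau$ and $|Pu|^2\le1/L$. By Lemmas 2 and 5, the change in $J$ is at most

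$$\alpha(g-q)^\top u+\tfrac43\alpha^2+C\alpha^2/L+\nu\le-\tau^2/2 .$$

**Training steps.** Here $|g-q|\le4\tau$. Define

$$u_*=(H+B)^{-1}(g-q),\qquad w_*=g-Hu_*=q+Bu_* .$$

By Equation 7, $|u_*|\le6\tau$. The first expression for $w_*$ allows us to use Lemma 6. The second places it close to $q$, as Lemma 3 requires.

Approximating $w_*$ in norm is not enough, because $x_*$ may be very far away in the current coordinates. The fresh batches control the error in the one direction that matters. With $D=I-H-B$,

$$u_j-u_*=D(u_{j-1}-u_*)+\zeta_j,\qquad \zeta_j=(\hat g_j-g)-(\hat H_j-H)u_{j-1}.$$

By induction, $|\zeta_j|\le2\tau$, $|u_j-u_*|\le6\tau$ and $|u_j|\le12\tau\le1$.

Apply Lemma 4 to batch $j$ with $e=D^{L-j}Bx_*$ and $e'=u_{j-1}$. Both vectors are determined before that batch. Unrolling the recursion and using $B\preceq I$,

$$|(u_L-u_*)^\top Bx_*|\le\Big(6\tau3^{-L}+\frac{2\tau}{\sqrt n}\sum_{i\ge0}3^{-i}\Big)|Bx_*|\le\frac{4\tau}{\sqrt n}|B^{1/2}x_*| .$$

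Together with Equation 6, this shows that

$$w_j^\top x_*\le w_*^\top x_*\quad\text{for some }j.\tag{8}$$

Every $w_j$ meets the condition of Lemma 3, since

$$|B^{-1/2}(w_j-q)|\le12\tau+4\tau\sqrt L\le\frac1{2\sqrt L}.$$

If a useful point is found, inserting it leaves $y$ and $\Gamma$ unchanged and lowers $J$ by at least $c/4$. If none is found, Lemma 3 and Equation 8 give $w_*^\top x_*\ge-3n$. Lemma 6 and Equation 7 then give

$$\beta\big(F_\Gamma(y)-F_*\big)=\mathbb E\phi(Z)-\phi(x_*)\le3n+\tfrac83d+\nu\le6n.\tag{9}$$

Thus doubling $\beta$ increases $J$ by at most $6n$.

**Counting trainings.** There are at most $\log_2Q$ doublings. Hence $J=O(nL)$ throughout, and its total decrease is $O(nL)$. It follows that there are $O(nL)$ training steps and $O(nL/\tau^2)=O(nL^3)$ iterations. Including initialization, the number of trainings is $2K+1+O(nL^2)=O(KL^2)$.

**Regret.** An iteration has at most $L+1$ batches of $n\beta^2L^6$ rounds. So $O(n^2\beta^2L^{10})$ rounds are played at any one value of $\beta$.

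Let $\xi_k\in[0,2]$ be the regret per round of the $k$-th sample drawn during the run. Its conditional mean is at most

$$2(F_\Gamma(y)-F_*)+\nu=O(nL/\beta).$$

We have $\mathbb E_{k-1}e^{\xi_k/2}\le e^{\mathbb E_{k-1}\xi_k}$. Markov's inequality therefore gives, with probability at least $1-\delta/2$,

$$\sum_k\xi_k\le2\sum_k\mathbb E_{k-1}\xi_k+2\log(2/\delta).$$

Each sample is played for at most $L$ rounds. We may assume $T\ge L$, since otherwise the bound is trivial. Summing over $\beta=n,2n,4n,\dots$,

$$\Delta_T=O\Big(L^2+\sum_\beta\frac{nL}\beta\min\{T,\ n^2\beta^2L^{10}\}\Big)=O\big(n^2L^6\sqrt T\big),$$

because the terms decay geometrically on both sides of $\beta=\sqrt T/(nL^5)$.

**Pure exploration.** Stop the first time the algorithm is about to double a value $\beta\ge6n/\varepsilon$, and return $y$. Equation 9 gives $F(y)-F_*\le\varepsilon$. Until then $\beta\le12n/\varepsilon$, so only $O(n^4L^{10}/\varepsilon^2)$ rounds are used. Choosing $T$ to be a sufficiently large fixed power of $2KG/(\varepsilon\delta)$, rounded up, ensures that the algorithm stops before round $T$. ∎

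### 5.3 Proof of Theorem 2

**The instance.** Let $k=\lfloor K/2\rfloor$. A hypothesis is a pair $(j,z)$ with $j\in[k]$ and $z$ in the unit ball of $\mathbb R^k$. Its loss vector is $(e_j,(\mathbf 1+z)/2)$, padded with a zero if $K$ is odd. Training breaks ties by a fixed rule, so it reveals nothing about $F$. We describe a mixture by $(p,z)$, where $p$ is its distribution on $[k]$ and $z$ is its mean in the ball.

For $\gamma=4\varepsilon\le1/k$ and $\theta\in\mathbb R^k$, define

$$F_\theta(p,z)=\gamma\Big(2+\max\big\{k\|p\|_\infty-3,\ \min\{\theta^\top z,2\}\big\}\Big).$$

When $|\theta|\le2$, the inner minimum is inactive. In that case $F_\theta$ is convex, $1$-Lipschitz in the loss vector and $[0,1]$-valued, with minimum $\gamma(2-|\theta|)$.

If $N\le K/13\le k/6$, every mixture has $k\|p\|_\infty\ge6$ and is at least $3\gamma$ from optimal. This proves $N>K/13$ in part 1. With $\varepsilon=1/(2K)$ it also proves the last claim of part 2.

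Call a mixture *informative* if $\|p\|_\infty<5/k$. At all other mixtures, $F_\theta$ does not depend on $\theta$. An informative mixture gives weight at most $5/k$ to each trained hypothesis. If $z_1,z_2,\dots$ are the at most $N$ trained vectors, Jensen's inequality gives

$$(u^\top z)^2\le\frac5k\sum_i(u^\top z_i)^2\quad\text{for all }u.\tag{10}$$

Draw $\theta\sim\mathcal N(0,I/k)$, and let $\mathbb P$ be the joint law of $\theta$, the learner's random seed and the feedback. For large $k$, we have $|\theta|\in[3/4,2]$ with probability at least $0.99$. Under the hypothesis of part 1, the output $(\hat p,\hat z)$ therefore satisfies

$$\mathbb P(\theta^\top\hat z\le-1/2)\ge0.49.\tag{11}$$

**Revealing a small subspace.** For the analysis, maintain a subspace $\mathcal V$, initially zero, with orthogonal projection $\Pi$. The history $\mathcal G$ consists of the seed, the past feedback and $\Pi\theta$. Set

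$$\alpha=\frac1{2000},\qquad\rho^2=\frac{5N}{\alpha k^2},\qquad s^2=\frac{\rho^2}{\alpha k}.$$

Before each answer, repeat the following as long as it applies. If a submitted informative mixture has a residual $z^\perp=(I-\Pi)z$ with

$$\mathbb E_{\mathbb P}[(\theta^\top z^\perp)^2\mid\mathcal G]>s^2,$$

add $u=z^\perp/|z^\perp|$ to $\mathcal V$, and add $\theta^\top u$ to the history. This happens at most twice per round. The added vectors are orthonormal.

Consider the additions with $|z^\perp|\ge\rho$. Summing Equation 10 over them shows that their number is at most $5N/(k\rho^2)=\alpha k$. Every other addition has $\mathbb E[(\theta^\top u)^2\mid\mathcal G]>s^2/\rho^2$. Since $\sum_u(\theta^\top u)^2\le|\theta|^2$ and $\mathbb E|\theta|^2=1$, their expected number is at most $\rho^2/s^2=\alpha k$.

By Markov's inequality and Equation 11, the event

$$\mathcal E=\{\theta^\top\hat z\le-1/2,\ \dim \mathcal V\le k/100\}$$

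has $\mathbb P(\mathcal E)\ge0.39$.

**A reference experiment.** Let $\mathbb P_0$ use the same prior, the same learner and the same revealing rule, viewed as a fixed function of the history. Under $\mathbb P_0$, each answer is generated from $F_{\Pi\theta}$, with the current $\Pi$.

At an informative mixture, $|F_\theta-F_{\Pi\theta}|\le\gamma|\theta^\top z^\perp|$. Elsewhere the difference is zero. The KL divergence between Bernoulli laws with logits $v,v'$ is at most $(v-v')^2/8$. The chain rule and the revealing rule thus give

$$\mathrm{KL}(\mathbb P\,\|\,\mathbb P_0)\le\tfrac12T\gamma^2s^2\le\frac{CNT\varepsilon^2}{k^3}.\tag{12}$$

Under $\mathbb P_0$, the history depends on $\theta$ only through adaptively chosen orthonormal measurements. Each revealed value is therefore $\mathcal N(0,1/k)$ given the past. Given the final history, $(I-\Pi)\theta$ has law $\mathcal N(0,(I-\Pi)/k)$.

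On $\mathcal E$, either the at most $k/100$ revealed values have squares summing to at least $1/16$, or $|\hat z^\top(I-\Pi)\theta|\ge1/4$. Chi-square and Gaussian tail bounds give $\mathbb P_0(\mathcal E)\le3e^{-k/C}$. By data processing, for large $k$,

$$\mathrm{KL}(\mathbb P\,\|\,\mathbb P_0)\ge\mathbb P(\mathcal E)\log\frac1{\mathbb P_0(\mathcal E)}-\log2\ge\frac kC .$$

Comparison with Equation 12 proves part 1.

For part 2, suppose that $\mathbb E\Delta_T\le R$ for every admissible $F$, where $R>0$. By Markov's inequality, a uniformly random one of the $2T$ submitted mixtures is $(R/T)$-optimal with probability at least $1/2$. Either $R/T>1/(2K)$, or part 1 gives $NT\ge c_1K^4T^2/R^2$. Adjusting $c_1$ completes the proof. ∎

## 6 Conclusion and Future Work

With exact signed-weight training, randomized mixtures and logit preferences, any bounded Lipschitz convex measure of $K$ element losses can be optimized with $\tilde O(K)$ trainings and regret $\tilde O(K^2\sqrt T)$. Up to logarithms, this is the number of trainings needed to learn one hypothesis per element objective, and it cannot be reduced.

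The main remaining problem is the factor $\sqrt K$ between our regret bounds at this budget. It would also be useful to allow approximate training and an unknown link function.
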